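# A tight bound on the number of truth values in pointwise refinements of the well-founded fixed point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carayol and Ésik showed that the well-founded fixed point operation violates the pairing identity. We prove that the same is true of every fixed point operation over a finite set of truth values that treats parameters pointwise and determines the well-founded models of all finite programs, however the connectives are interpreted. More precisely, consider the closed fixed point terms of nesting depth at most $d$ over $\wedge,\vee,\neg$ and the constants false, undefined and true. We show that $d+3$ truth values are necessary and sufficient for a pointwise evaluation of these terms to determine their well-founded values. For the upper bound we construct an iteration category whose pointwise dagger refines the well-founded fixed point over every complete lattice.

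## 1 Introduction

Systems of recursive equations are usually solved one equation at a time. This method is justified by the pairing identity, one of the axioms of iteration theories [1]. Carayol and Ésik [3] examined these axioms for the well-founded fixed point of logic programming and approximation fixed point theory [4, 11]. They established several of them and refuted others, including the pairing and double dagger identities. Their counterexamples use the four-element bilattice.

A known remedy is to add truth values. Rondogiannis and Wadge [9] gave an infinite-valued semantics that collapses to the well-founded one, and Ésik [5] proved that its fixed point operation satisfies all identities of iteration theories. In a study of higher-order programs, Rondogiannis and Symeonidou [8] observed that three values do not separate certain predicates that behave differently under recursion. They argued that infinitely many values appear more appropriate. To our knowledge, it was not known whether some larger finite set of values, with suitably chosen connectives, would restore the identities.

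In this paper we show that it would not, as long as parameters are treated *pointwise*. This means that the solution of $x=f(x,b)$ depends only on the function $x\mapsto f(x,b)$, as it does in both [3] and [5]. We assume no order on the truth values and no laws for the connectives.

Our main result, Theorem 7.3, is exact: pointwise evaluation of fixed point terms of nesting depth at most $d$ can determine their well-founded values with $d+3$ truth values, and not with fewer. Corollary 7.4 then extends the failure of the pairing identity from the four-element bilattice to every finite set. It does the same for the double dagger identity, in the presence of three identities proved in [3]. The matching construction is derived from an iteration category that refines the well-founded fixed point of arbitrary approximations (Theorem 5.4).

## 2 Dagger operations and well-founded fixed points

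The morphisms of our categories are functions, and products are the usual ones. We write $\Delta_m:A\to A^m$ for the diagonal. A *dagger operation* maps each morphism $f:A\times B\to A$ to a morphism $f^\dagger:B\to A$. We call it *pointwise* if
$$f(\cdot,b)=g(\cdot,b')\quad\text{implies}\quad f^\dagger(b)=g^\dagger(b')$$
for all $f:A\times B\to A$, $g:A\times B'\to A$, $b\in B$ and $b'\in B'$. A pointwise dagger satisfies the parameter identity $(f\circ(\mathrm{id}\times g))^\dagger=f^\dagger\circ g$. When all constant functions are morphisms, the two conditions are equivalent.

We need the following properties. In each of them the morphisms may have a further parameter, which we do not display.

* **Fixed point identity.** $f^\dagger=f(f^\dagger)$ for $f:A\to A$.
* **Composition identity.** $(f\circ g)^\dagger=f((g\circ f)^\dagger)$ for $f:B\to A$ and $g:A\to B$.
* **Double dagger identity.** $f^{\dagger\dagger}=(f\circ\Delta_2)^\dagger$ for $f:A\times A\to A$.
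* **Pairing identity.** $\langle f,g\rangle^\dagger=(f^\dagger(h^\dagger),h^\dagger)$ for $f:A\times B\to A$ and $g:A\times B\to B$, where $h(y)=g(f^\dagger(y),y)$.
* **Splitting identity.** The case of the pairing identity in which $g$ ignores its first argument.
* **Permutation identity.** Reordering the equations and unknowns of a system reorders its solution accordingly.
* **Weak functorial implication.** If $f\circ\Delta_m=\Delta_m\circ g$, then $f^\dagger=\Delta_m(g^\dagger)$.

We use two standard facts, see [1] and [3, Section 3]. First, the least fixed point operation $\operatorname{lfp}$ on monotonic functions over complete lattices has all these properties. Second, a cartesian category satisfying the parameter, composition and double dagger identities and the weak functorial implication is an iteration category. In particular, it satisfies all the identities above.

For a complete lattice $A$, order $A\times A$ by letting $(x,x')\le_p(y,y')$ iff $x\le y$ and $x'\ge y'$. An *approximation* from $A$ to $B$ is a $\le_p$-monotonic function $\varphi=\langle\varphi_1,\varphi_2\rangle:A\times A\to B\times B$. When $A=B$, let
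$$s_1(x')=\operatorname{lfp}h.\,\varphi_1(h,x'),\qquad s_2(x)=\operatorname{lfp}h.\,\varphi_2(x,h).$$
The *well-founded fixed point* $\varphi^\ddagger$ is the $\le_p$-least fixed point of the stable function $S(x,x')=(s_1(x'),s_2(x))$. Parameters are treated pointwise. It is proved in [3] that $\ddagger$ satisfies the fixed point, permutation and splitting identities.

## 3 Programs and terms

A *program* is a finite system of equations $z_i=r_i$, one for each unknown $z_i$. Each $r_i$ is built by $\wedge$ and $\vee$ from variables, negated variables and the constants $0,u,1$. Variables other than the unknowns are *parameters*, and a program without parameters is *closed*.

Let $\mathbf 2=\{0<1\}$ and $\mathbf 4=\mathbf 2\times\mathbf 2$. On $\mathbf 4$, interpret $\wedge,\vee$ componentwise and put
$$\neg(x,x')=(1-x',1-x),\qquad 0=(0,0),\quad u=(0,1),\quad 1=(1,1).$$
A program $P$ then defines an approximation $\varphi_P$. When $P$ is closed, $\varphi_P^\ddagger$ is its *well-founded model*.

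**Definition 3.1.** A *semantics over a set $V$* is a cartesian category of functions between the sets $V^n$, equipped with a dagger operation and with morphisms interpreting $0,u,1,\wedge,\vee,\neg$. It is *adequate* if there is a map $c:V\to\mathbf 4$ that sends the solution $P^\dagger$ of every closed program $P$, componentwise, to its well-founded model.

For example, $\ddagger$ gives an adequate pointwise semantics over $\mathbf 4$.

Solving equations one at a time produces *terms*:
$$t::=y\mid 0\mid u\mid 1\mid t\wedge t\mid t\vee t\mid\neg t\mid\mu y.t.$$
Here $\mu y$ binds $y$, and there is no positivity restriction. The *depth* of a term is the largest number of binders on a branch of its syntax tree.

A term $t$ describes a program $P_t$, whose parameters are the free variables of $t$. Rename the bound variables apart and take an unknown $z_s$ for each occurrence $s$ of a subterm, with $z_s=y$ when $s=\mu y.r$. The equation for $z_s$ is

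* $z_s=s$, if $s$ is a variable or a constant;
* $z_s=z_r\wedge z_{r'}$, $z_s=z_r\vee z_{r'}$ or $z_s=\neg z_r$, if $s$ is $r\wedge r'$, $r\vee r'$ or $\neg r$, respectively;
* $z_s=z_r$, if $s=\mu y.r$.

We list each occurrence before its parent. For closed $t$, the *well-founded value* $\operatorname{wf}(t)$ is the value of $z_t$ in the well-founded model of $P_t$. Thus $\operatorname{wf}(\mu y.y)=0$ and $\operatorname{wf}(\mu y.\neg\neg y)=u$.

**Definition 3.2.** A *structure* is a set $V$ with an arbitrary interpretation of $0,u,1,\wedge,\vee,\neg$ and an arbitrary map $Y:V^V\to V$. Terms are evaluated under an assignment $\rho$ in the usual way, with
$$[\![\mu y.r]\!]\rho=Y\big(a\mapsto[\![r]\!]\rho[y:=a]\big).$$
The structure is *$d$-adequate* if there is a map $c:V\to\mathbf 4$ with $c([\![t]\!])=\operatorname{wf}(t)$ for all closed terms $t$ of depth at most $d$.

We do not even require $Y(F)$ to be a fixed point of $F$. The substitution rule $[\![s[y:=r]]\!]\rho=[\![s]\!]\rho[y:=[\![r]\!]\rho]$ holds in every structure, by induction on $s$.

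A pointwise semantics determines a structure. Put $Y(f(\cdot,b))=f^\dagger(b)$ for each morphism $f:V\times V^m\to V$ and each $b\in V^m$, and define $Y$ arbitrarily on the remaining functions. Every term then defines a morphism.

**Lemma 3.3.** *In a pointwise semantics satisfying the fixed point and pairing identities, the component $z_t$ of $P_t^\dagger$ is $[\![t]\!]$. Hence, if the semantics is also adequate, its structure is $d$-adequate for all $d$.*

*Proof.* By the pairing identity, we may solve the first equation, substitute the result into the others and delete it, without changing the remaining components of the solution. We do this repeatedly. We claim that when the equation for $z_s$ comes first, its solution is $[\![s]\!]$.

By induction, the unknown $z_r$ of each child $r$ of $s$ has been replaced by $[\![r]\!]$. The free variables of $s$ and of its children are parameters, or are bound at $s$ or above it, so none of them has been eliminated. If $s=\mu y.r$, the equation therefore reads $y=[\![r]\!]$, and its solution is $[\![s]\!]$ by the definition of $Y$. Otherwise it reads $z_s=[\![s]\!]$, where $z_s$ is not free in $s$, and the fixed point identity applies. The last equation is the one for $z_t$. □

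## 4 The category $\mathbf R$

For a complete lattice $A$, let $\widehat A$ be the set of pairs $a=(x,(h_n)_{n\ge0})$, where $x\in A$ and $(h_n)$ is an eventually constant sequence in $A$. We call $h_n$ the $n$th *level* of $a$. We write $x'$ for the eventual value of the sequence and call $c(a)=(x,x')$ the *collapse* of $a$. We identify $\widehat{A\times B}$ with $\widehat A\times\widehat B$.

The objects of $\mathbf R$ are the sets $\widehat A$. A morphism $F:\widehat A\to\widehat B$ is a function of the form
$$F(x,(h_n)_n)=\big(f(x,x'),\ (g_n(x,h_n,x'))_n\big),$$
where

* $f:A^2\to B$ is monotonic in its first argument and anti-monotonic in its second;
* each $g_n:A^3\to B$ is anti-monotonic in its first argument and monotonic in the other two;
* the sequence of functions $(g_n)$ is eventually constant. We denote its eventual value by $g$.

The function $F$ determines its *components* $f$ and $g_n$, since every triple occurs as $(x,h_n,x')$. Moreover,
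$$c\circ F=\overline F\circ c,\qquad\text{where }\ \overline F(x,x')=(f(x,x'),g(x,x',x')),\tag{1}$$
and $\overline F$ is $\le_p$-monotonic.

If $G$ has components $p,q_n$ and we write $(y,y')=\overline G(x,x')$, then $F\circ G$ has components
$$f(y,y')\quad\text{and}\quad g_n(y,q_n(x,h,x'),y').$$
These satisfy the three conditions. Projections, constant functions and tuplings of morphisms are also morphisms. Thus $\mathbf R$ is a cartesian category.

For $F:\widehat A\to\widehat A$, the function
$$T_F(x,x')=\big(f(x,x'),\ \operatorname{lfp}h.\,g(x,h,x')\big)$$
is $\le_p$-monotonic. Let $(X,X')$ be its $\le_p$-least fixed point, and define
$$F^\dagger=(X,(H_n)_n),\qquad H_n=\operatorname{lfp}h.\,g_n(X,h,X').$$
For large $n$ we have $H_n=X'$, so $c(F^\dagger)=(X,X')$. For $F:\widehat A\times\widehat B\to\widehat A$, we put $F^\dagger(b)=F(\cdot,b)^\dagger$.

**Proposition 4.1.** *This defines a pointwise dagger operation on $\mathbf R$.*

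*Proof.* We must show that $F^\dagger$ is a morphism. Write the components of $F$ as $f(x,x';y,y')$ and $g_n(x,h,x';y,k,y')$, and let $b=(y,(k_n)_n)$. Then $(X,X')$ is the $\le_p$-least fixed point of
$$(x,x')\mapsto\big(f(x,x';y,y'),\ \operatorname{lfp}h.\,g(x,h,x';y,y',y')\big).\tag{2}$$
It therefore depends only on $(y,y')$, and does so $\le_p$-monotonically. The $n$th level of $F^\dagger(b)$ is $H_n(y,k_n,y')$, where
$$H_n(y,k,y')=\operatorname{lfp}h.\,g_n\big(X(y,y'),h,X'(y,y');y,k,y'\big).\tag{3}$$
This function is anti-monotonic in $y$, monotonic in $k$ and $y'$, and eventually independent of $n$. □

To an approximation $\varphi$ we associate the morphism $\widehat\varphi$ with components $f=\varphi_1$ and $g_n(x,h,x')=\varphi_2(x,h)$.

**Proposition 4.2.** *For every approximation $\varphi$ from $A\times B$ to $A$, we have $c\circ\widehat\varphi^{\,\dagger}=\varphi^\ddagger\circ c$.*

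*Proof.* Fix the parameter and suppress it. The function (2) is $T(x,x')=(\varphi_1(x,x'),s_2(x))$. Every fixed point of $S$ is a fixed point of $T$, so $\operatorname{lfp}T\le_p\operatorname{lfp}S$. If $(x,x')$ is a fixed point of $T$, then $s_1(x')\le x$, so $S(x,x')\le_p(x,x')$. Hence $\operatorname{lfp}S\le_p\operatorname{lfp}T$. □

**Remark 4.3.** The map $\varphi\mapsto\widehat\varphi$ does not preserve composition, which is how the counterexamples of [3] are avoided. On $\widehat{\mathbf 2}$, the morphism $\widehat\neg\circ\widehat\neg$ replaces every level by $x'$, so it is not the identity.

The idea of separating $h$, which is read by positive occurrences, from $x'$, which is read through negations, appears in Cabalar's here-and-there account of the well-founded semantics [2]. It is also related to the coloured fixed point operators of Grellois and Melliès [6]. We take a sequence of such coordinates in order to make the dagger pointwise.

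## 5 Identities that hold in $\mathbf R$

Since the dagger is pointwise and constants are morphisms, it suffices to check each property without the further parameter.

**Proposition 5.1.** *The composition identity holds in $\mathbf R$.*

*Proof.* Let $F:\widehat B\to\widehat A$ have components $f,g_n$, and let $G:\widehat A\to\widehat B$ have components $p,q_n$. Suppose that $(x,x')$ is a fixed point of $T_{F\circ G}$. Put
$$(y,y')=\overline G(x,x'),\qquad \alpha_n=q_n(x,\cdot,x'),\qquad\beta_n=g_n(y,\cdot,y'),$$
and let $\alpha,\beta$ be the eventual values of $\alpha_n,\beta_n$. Then $x=f(y,y')$ and $x'=\operatorname{lfp}(\beta\circ\alpha)$. The composition identity for $\operatorname{lfp}$ gives
$$y'=\alpha(x')=\operatorname{lfp}(\alpha\circ\beta),\qquad\beta(y')=x'.$$
Thus $\overline F(y,y')=(x,x')$, and
$$T_{G\circ F}(y,y')=(p(x,x'),\operatorname{lfp}(\alpha\circ\beta))=(y,y').$$

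By symmetry, $\overline G$ and $\overline F$ are mutually inverse monotonic bijections between the fixed point sets of $T_{F\circ G}$ and $T_{G\circ F}$. So if $(x,x')$ is the least element of the first set, then $(y,y')$ is the least element of the second. Both $(F\circ G)^\dagger$ and $F((G\circ F)^\dagger)$ then have first coordinate $x$. Their $n$th levels are $\operatorname{lfp}(\beta_n\circ\alpha_n)$ and $\beta_n(\operatorname{lfp}(\alpha_n\circ\beta_n))$, which are equal. □

**Proposition 5.2.** *The double dagger identity holds in $\mathbf R$.*

*Proof.* Let $F:\widehat A\times\widehat A\to\widehat A$, $G=F^\dagger$ and $D=F\circ\Delta_2$. We use the notation of Proposition 4.1, with $X,X'$ evaluated at $(y,y')$. By (3) and the double dagger identity for $\operatorname{lfp}$,
$$\begin{aligned}
T_G(y,y')&=\big(X,\ \operatorname{lfp}h.\,g(X,h,X';y,h,y')\big),\\
T_D(y,y')&=\big(f(y,y';y,y'),\ \operatorname{lfp}h.\,g(y,h,y';y,h,y')\big).
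\end{aligned}$$

First let $(y,y')=c(G^\dagger)$. Then $y=X$ and $y'=\operatorname{lfp}k.\,H(y,k,y')$, where $H$ is the eventual value of $H_n$. Hence $y'=H(y,y',y')=X'$. Since also $X=f(X,X';y,y')$, the two displayed values coincide. So $(y,y')$ is a fixed point of $T_D$, and $c(D^\dagger)\le_p c(G^\dagger)$.

Next let $(y,y')=c(D^\dagger)$. Then $y'=\operatorname{lfp}k.\operatorname{lfp}h.\,g(y,h,y';y,k,y')$, so that
$$y'=\operatorname{lfp}h.\,g(y,h,y';y,y',y').$$
Thus $(y,y')$ is a fixed point of (2), which gives $X\le y$ and $X'\ge y'$. By the monotonicity conditions on $g$, the second coordinate of $T_G(y,y')$ is at least that of $T_D(y,y')$, which is $y'$. Hence $T_G(y,y')\le_p(y,y')$, and $c(G^\dagger)\le_p c(D^\dagger)$.

So $G^\dagger$ and $D^\dagger$ have the same collapse $(y,y')$, at which $(X,X')=(y,y')$. Their $n$th levels are
$$\operatorname{lfp}k.\operatorname{lfp}h.\,g_n(y,h,y';y,k,y')\quad\text{and}\quad\operatorname{lfp}h.\,g_n(y,h,y';y,h,y'),$$
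which are equal. □

**Proposition 5.3.** *The weak functorial implication holds in $\mathbf R$.*

*Proof.* Write $\Delta$ for $\Delta_m$ and suppose that $F\circ\Delta=\Delta\circ G$, where $F$ and $G$ have components $f,g_n$ and $p,q_n$. Since morphisms determine their components,
$$f(\Delta x,\Delta x')=\Delta p(x,x'),\qquad g_n(\Delta x,\Delta h,\Delta x')=\Delta q_n(x,h,x').$$
The weak functorial implication for $\operatorname{lfp}$ gives
$$\operatorname{lfp}h.\,g_n(\Delta x,h,\Delta x')=\Delta\big(\operatorname{lfp}h.\,q_n(x,h,x')\big).\tag{4}$$
Hence $T_F\circ(\Delta\times\Delta)=(\Delta\times\Delta)\circ T_G$. Applying the same implication over the lattice $(A\times A,\le_p)$, we obtain $c(F^\dagger)=(\Delta\times\Delta)(c(G^\dagger))$. By (4), all levels of $F^\dagger$ and $\Delta(G^\dagger)$ agree as well. □

Together with Propositions 4.1 and 4.2, this proves the following.

**Theorem 5.4.** *$\mathbf R$ is an iteration category with a pointwise dagger. For all complete lattices $A,B$ and every approximation $\varphi$ from $A\times B$ to $A$, it satisfies $c\circ\widehat\varphi^{\,\dagger}=\varphi^\ddagger\circ c$.*

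## 6 Finite chains that suffice

Interpret each connective on $\widehat{\mathbf 2}$ by the morphism associated with its interpretation on $\mathbf 4$. Thus $\wedge$ and $\vee$ act coordinatewise, and
$$\neg(x,(h_n)_n)=(1-x',(1-x)_n).$$
A program $P$ then defines the morphism $\widehat{\varphi_P}$. Indeed, this is immediate for variables, negated variables and constants, and it is preserved by $\wedge$ and $\vee$.

By Theorem 5.4 we have an adequate pointwise semantics over the countable set $\widehat{\mathbf 2}$. In this section $[\![t]\!]$ denotes the value of $t$ in its structure. By Lemma 3.3,
$$\operatorname{wf}(t)=c([\![t]\!])\quad\text{for all closed terms }t.\tag{5}$$

Let $K$ consist of the elements of $\widehat{\mathbf 2}$ with $x\le h_0\le h_1\le\cdots$. Under the coordinatewise order, $K$ is the chain
$$0<\cdots<\varepsilon_2<\varepsilon_1<\varepsilon_0=u<1,$$
where $\varepsilon_i$ has $x=0$, and has $h_n=1$ exactly for $n\ge i$. On $K$, the connectives $\wedge,\vee$ are minimum and maximum, while $\neg0=1$, $\neg1=0$ and $\neg\varepsilon_i=u$. Every $\varepsilon_i$ collapses to $u$. Let
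$$K_j=\{0,\varepsilon_j,\dots,\varepsilon_0,1\}.$$
This set has $j+3$ elements, namely those elements of $K$ whose levels are constant from the $j$th on.

**Lemma 6.1.** *If $\rho$ takes values in $K_j$, then $[\![t]\!]\rho\in K_j$.*

*Proof.* By Lemma 3.3 it suffices to consider the solution $(X,(H_n)_n)$ of a program whose tuple of parameters $(y,(k_n)_n)$ has entries in $K_j$. Let $\varphi$ be the approximation of the program, with arguments written in the order $(x,y,x',y')$.

Both $\varphi_1(h,y,x',y')$ and $\varphi_2(x',y',h,y)$ evaluate positive occurrences at $(h,y)$ and negated occurrences at $(x',y')$. The first reads $u$ as $0$ and the second as $1$. Since $y\le k_n\le y'$, it follows that whenever $x\le x'$,
$$\varphi_1(h,y,x',y')\le\varphi_2(x',y',h,y)\le\varphi_2(x,y,h,k_n),$$
and therefore
$$s_1(x')\le\operatorname{lfp}h.\,\varphi_2(x,y,h,k_n).\tag{6}$$

For large $n$ the right side is $s_2(x)$, so the stable function preserves the condition $x\le x'$. By Proposition 4.2, $(X,X')$ is its least fixed point. This is reached by finitely many iterations from the $\le_p$-least pair, so $X\le X'$.

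Now $H_n=\operatorname{lfp}h.\,\varphi_2(X,y,h,k_n)$, and (6) gives $X=s_1(X')\le H_0$. Like $(k_n)$, the sequence $(H_n)$ is nondecreasing and constant from index $j$ on. □

The next lemma shows that on $K$, the value of $\mu y.s$ is the limit of the values of $s$ at $y=\varepsilon_i$.

**Lemma 6.2.** *Let $\rho$ take values in $K$, let $F(a)=[\![s]\!]\rho[y:=a]$, and let $b=[\![\mu y.s]\!]\rho$. Then*
$$b\le F(\varepsilon_i)\le b\vee\varepsilon_i\quad\text{for all }i\ge0.$$

*Proof.* The function $F$ is a morphism, say with components $f,g_n$, and $b=F^\dagger$. By Lemma 6.1, $b$ and all $F(\varepsilon_i)$ lie in $K$. Put
$$b^*=\big(f(0,1),(g_n(0,0,1))_n\big).$$
Then $b^*\le F(\varepsilon_i)$, with equality in the first coordinate and at all levels $n<i$. Hence $F(\varepsilon_i)\le b^*\vee\varepsilon_i$. As $i$ is arbitrary, we also get $b^*\in K$. It remains to show that $b=b^*$.

The least fixed point of a monotonic function on $\mathbf 2$ is its value at $0$, so
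$$c(b^*)=T_F(0,1)\le_p c(b).$$
If $c(b^*)=(0,1)$, then $(0,1)$ is the least fixed point of $T_F$, and $b=b^*$ by the definition of the dagger. Otherwise $b^*\in\{0,1\}$, and $b^*$ is the only element of $K$ whose collapse is $\ge_p c(b^*)$. □

Make $K_d$ a structure by keeping the connectives of $K$ and defining, for $G:K_d\to K_d$,
$$Y_d(G)=\begin{cases}G(\varepsilon_i)&\text{for the least }i\in\{1,\dots,d\}\text{ with }G(\varepsilon_i)>\varepsilon_i,\\ 0&\text{if there is no such }i.\end{cases}$$

**Proposition 6.3.** *The structure $K_d$ is $d$-adequate.*

*Proof.* For $d=0$ this follows from (5), so let $d\ge1$. Write $[\![t]\!]_d$ for values in $K_d$.

Let $\sqsubseteq$ be the order on $K$ that compares first coordinates by $\le$ and all levels by $\ge$. Explicitly,
$$u\sqsubseteq\varepsilon_1\sqsubseteq\varepsilon_2\sqsubseteq\cdots\sqsubseteq0\quad\text{and}\quad u\sqsubseteq1.$$
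The connectives $\wedge,\vee$ are $\sqsubseteq$-monotonic because they act coordinatewise. So is $\neg$, because it sends every non-maximal element to the least element $u$.

We prove by induction on $t$ that for all $\rho$ with values in $K_d$:

1. $[\![t]\!]\rho\sqsubseteq[\![t]\!]_d\rho$;
2. equality holds if $\rho$ takes values in some $K_j$ with $j+\operatorname{depth}(t)\le d$.

The proposition follows from the second claim and (5).

Only the case $t=\mu y.s$ needs an argument. Take $F$ and $b$ as in Lemma 6.2, and let $G(a)=[\![s]\!]_d\rho[y:=a]$. By induction, $F(a)\sqsubseteq G(a)$ for all $a\in K_d$.

The first claim is trivial if $b=u$. If $b=1$, then $F(\varepsilon_1)=1$, so $G(\varepsilon_1)=1$ and $Y_d(G)=1$. If $b<u$, then for $1\le i\le d$ we have $F(\varepsilon_i)\le b\vee\varepsilon_i<u$, and consequently
$$G(\varepsilon_i)\le F(\varepsilon_i)\le b\vee\varepsilon_i.$$
Thus $G(\varepsilon_i)>\varepsilon_i$ implies $G(\varepsilon_i)\le b$. Hence $Y_d(G)\le b$, which means $b\sqsubseteq Y_d(G)$.

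For the second claim, $b\in K_j$ by Lemma 6.1. If $b$ is $0$ or $1$, it is $\sqsubseteq$-maximal and the first claim suffices. Otherwise $b=\varepsilon_l$ with $l\le j<d$. By Lemma 6.2, $F(\varepsilon_i)\le\varepsilon_i$ for $i\le l$, while $F(\varepsilon_{l+1})=b>\varepsilon_{l+1}$. By induction, $G$ agrees with $F$ on $K_{j+1}$. Therefore $Y_d(G)=b$. □

## 7 Identities that cannot be restored

In $K_d$, each binder tests its body on a value that the enclosing binders have not used. We now show that no structure can avoid this. The first step makes a term insensitive to the values already in use. It is an elementary fact about finite algebras, proved by a minimal image argument of the kind used in tame congruence theory [7].

**Lemma 7.1.** *Let $*$ be any binary operation on a finite nonempty set $M$. There is an expression $E(x)$, built by $*$ from $x$ and elements of $M$, that contains $x$ and defines a constant function on $M$.*

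*Proof.* Among the expressions containing $x$, choose $e(x)$ whose image $W=e(M)$ has least size. For $a\in M$, let $R_a(x)=e(x*a)$. The expression $R_a(e(x))$ contains $x$ and has image $R_a(W)\subseteq W$. By minimality, $R_a$ permutes $W$. So for $N=|M|!$, the iterate $R_a^N$ is the identity on $W$, whatever $a$ is.

Fix $w\in W$, and put $E_0=w$ and $E_{i+1}(x)=e(E_i(x)*x)$. Then $E_N$ contains $x$, and $E_N(a)=R_a^N(w)=w$ for all $a\in M$. □

We apply this as follows. Let $V$ be a finite structure, let $*$ be $\wedge$ or $\vee$, and let $r_1,\dots,r_m$ be terms with free variables among $y_1,\dots,y_j$. Let $M$ be the finite set of functions $V^j\to V$ generated by the $[\![r_i]\!]$ under pointwise $*$. The lemma gives a term $E(x)$, with $x$ a new variable, such that:

* $E(x)$ is built by $*$ from copies of the $r_i$ and at least one copy of $x$;
* $E(r_1),\dots,E(r_m)$ all define the same function $V^j\to V$.

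We call $E$ a *$*$-mask* for $r_1,\dots,r_m$.

**Proposition 7.2.** *Let $V$ be a structure with fewer than $d$ elements other than the values of $0,u,1$. There are closed terms $t^0,t^1$ of depth at most $d$ that have the same value in $V$, although $\operatorname{wf}(t^0)=0$ and $\operatorname{wf}(t^1)=u$.*

*Proof.* Call a tuple over $V$ *fresh* if its entries are distinct and differ from the values of $0,u,1$. For $j=d,d-1,\dots,0$ we construct terms $t_j^0,t_j^1$ of depth at most $d-j$, with free variables among $y_1,\dots,y_j$, such that:

* **(A)** in $V$, the two terms agree on every fresh $j$-tuple;
* **(B)** in $K$, when $y_1=\dots=y_j=u$, the term $t_j^0$ has value $0$ and $t_j^1$ has value $u$.

The empty tuple is fresh, so by (5) the terms $t_0^0,t_0^1$ will prove the proposition.

There is no fresh $d$-tuple, so we may take $t_d^0=0$ and $t_d^1=u$.

Now let $j<d$ and write $y$ for $y_{j+1}$. For $\beta\in\{0,1\}$, put
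$$s^\beta(y)=u\wedge\big(y\vee\neg\neg(y\wedge t_{j+1}^\beta)\big).$$
We write $s^\beta(z)$ for the result of substituting $z$ for all free occurrences of $y$, including those in $t_{j+1}^\beta$. Let $E$ be a $\wedge$-mask for the terms
$$s^\beta(z),\qquad\beta\in\{0,1\},\quad z\in\{y_1,\dots,y_j,u,1\}.$$
Let $O$ be a $\vee$-mask for the two terms $E(s^0(0))$ and $E(s^1(0))$. Neither mask depends on $\beta$, and neither contains $y$ free. Define
$$t_j^\beta=\mu y.\,O(E(s^\beta(y))).$$
The body is built by the connectives from terms of depth at most $d-j-1$. So $t_j^\beta$ has depth at most $d-j$.

To prove (A), fix a fresh tuple $(a_1,\dots,a_j)$ and let $y$ take any value $a\in V$. There are three cases.

1. If $(a_1,\dots,a_j,a)$ is fresh, then $t_{j+1}^0$ and $t_{j+1}^1$ agree on it. Hence so do the two bodies.
2. If $a$ is the value of some $z\in\{y_1,\dots,y_j,u,1\}$, then $E(s^\beta(y))$ has the same value as $E(s^\beta(z))$. By the choice of $E$, this does not depend on $\beta$.
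3. If $a$ is the value of $0$, then the body has the same value as $O(E(s^\beta(0)))$. By the choice of $O$, this does not depend on $\beta$.

Thus $Y$ is applied to the same function for $\beta=0$ and $\beta=1$, which proves (A).

To prove (B), evaluate in $K$ with $y_1=\dots=y_j=u$. By (1), the collapse of the value of a term depends only on the collapses of its arguments. So by (B) for $j+1$, when $y=\varepsilon_i$ the term $t_{j+1}^0$ has value $0$ and $t_{j+1}^1$ has some value $\varepsilon_l$. It follows that
$$s^\beta(0)=0,\qquad s^\beta(u)=s^\beta(1)=u,\qquad s^0(\varepsilon_i)=\varepsilon_i,\qquad s^1(\varepsilon_i)=u.$$

All the terms for which $E$ is a mask thus have value $u$. Since $\wedge$ is minimum and $x$ occurs in $E(x)$, we get $E(a)=a$ for all $a\le u$ in $K$. In particular, both terms $E(s^\beta(0))$ have value $0$. Since $\vee$ is maximum and $x$ occurs in $O(x)$, we get $O(a)=a$ for all $a\in K$.

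At $y=\varepsilon_i$, the body of $t_j^0$ therefore has value $\varepsilon_i$, and the body of $t_j^1$ has value $u$. This holds for all $i$, so Lemma 6.2 gives (B). □

The values of $0,u,1$ are distinct in any $d$-adequate structure. So Propositions 6.3 and 7.2 give our main result.

**Theorem 7.3.** *For every $d\ge0$, the least number of elements of a $d$-adequate structure is $d+3$.*

**Corollary 7.4.** *Suppose that an adequate pointwise semantics over a finite set satisfies the fixed point identity. Then it violates the pairing identity. If it also satisfies the permutation and splitting identities, then it violates the double dagger identity.*

*Proof.* If the pairing identity held, Lemma 3.3 would give a finite structure that is $d$-adequate for all $d$. This contradicts Theorem 7.3.

For the second claim, we derive the pairing identity from the double dagger identity. Given $f$, $g$ and $h$ as in the pairing identity, put
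$$G((x_1,y_1),(x_2,y_2))=(f(x_1,y_2),g(x_1,y_2)),$$
so that $G\circ\Delta_2=\langle f,g\rangle$. The permutation, splitting and fixed point identities give $G^\dagger(x_2,y_2)=(f^\dagger(y_2),h(y_2))$. The splitting and fixed point identities then give $G^{\dagger\dagger}=(f^\dagger(h^\dagger),h^\dagger)$. By the double dagger identity, this equals $\langle f,g\rangle^\dagger$. □

The refutations of these two identities in [3] correspond to the case of $\ddagger$ over $\mathbf 4$.

**Remark 7.5.** The corollary remains true if adequacy is required only for programs without the constant $u$. To see this, reinterpret $u$ in the finite structure as the value of $\mu y.\neg y$. Then replace $u$ by this term in the two terms given by Proposition 7.2. Their well-founded values do not change, since $\mu y.\neg y$ has value $u$ in $K$.

**Remark 7.6.** Neither finiteness nor the pointwise condition can be dropped from the corollary. For finiteness, this is shown by [5], and again by $\widehat{\mathbf 2}$.

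For the pointwise condition, consider the morphisms between powers of $\widehat{\mathbf 2}$ whose components $g_n$ do not depend on $n$. They form a cartesian subcategory containing the connectives, which is closed under the dagger by (3). They preserve the eight-element set defined by $h_1=h_2=\cdots$, and they are determined by their restrictions to its powers. This gives an adequate semantics over eight values that satisfies all identities of iteration theories. By the corollary, it is not pointwise.

**Remark 7.7.** Proposition 7.2 also limits finite models of the $\lambda Y$-calculus. Salvati and Walukiewicz [10] constructed finite models that recognize the properties of trees defined by weak alternating automata.

In our terms $t^0,t^1$, negation occurs only in the combination $\neg\neg$, which we may regard as one unary symbol. Consider the following Büchi game on the unfolding of such a term. Eve chooses at $\vee$ and her opponent at $\wedge$. Eve wins if the play reaches $u$ or $1$, or passes $\neg\neg$ infinitely often.

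Form $P_t$ with a single equation for each $\neg\neg$. The proof of Lemma 3.3 is unaffected. In $\mathbf R$, the component $g$ of this system ignores $x$, reads $x'$ at the equations for $\neg\neg$, and reads $h$ elsewhere. So $X'$ is the greatest fixed point of $x'\mapsto\operatorname{lfp}h.\,g(h,x')$, which is the standard formula for Eve's winning region. Hence Eve wins on $t^1$ and loses on $t^0$. No model with a finite base set, whose elements of type $o\to o$ are functions on that set, can therefore recognize this property, however it interprets $Y$.

## 8 Conclusion

A pointwise evaluation that determines the well-founded values of terms needs exactly one extra truth value for each level of nesting. Consequently, no finite-valued pointwise fixed point operation that determines well-founded models satisfies the pairing identity. With a sequence of extra coordinates, all identities of iteration theories can be restored over every complete lattice.

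We leave two questions open. The first concerns the composition identity, which is also refuted in [3]. Can it hold in an adequate pointwise semantics over a finite set, together with the identities proved valid there? The second concerns size. The masks of Lemma 7.1 are very large, and we do not know how small the terms in Proposition 7.2 can be made.
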